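# The Price of Deterministic Sparsification Patterns in Noiseless Analog Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under pattern shared sparsification, all devices upload the same $k$ of their $D$ gradient entries in each round. The pattern may be drawn at random or selected by the server. We determine how fast learning can be when the server acts deterministically. We assume exact gradients, a noiseless uplink, and a $\mu$-strongly convex loss whose curvature along $k$-sparse directions is at most $\kappa\mu$, with $\kappa\ge2$. Let $n=D/k$. Up to factors logarithmic in $D$ and $\kappa$, the best deterministic scheme needs $n\min\{\sqrt{n\kappa},D\}$ rounds in the worst case to halve the distance to the optimum. This rate is attained by uploading every gradient in full. The lower bound allows adaptive patterns, dense linear measurements, gradient accumulation, loss values and arbitrary model updates. A known accelerated method with random patterns needs only $O(n\sqrt\kappa\log(n\kappa))$ rounds in mean square. For $\kappa\le Dk$, determinism therefore costs a factor $\Omega(\sqrt n/\log^2D)$. In particular, at $k=1$ and $\kappa=2$, every deterministic method that queries partial derivatives needs $\Omega(D^{3/2}/\log D)$ of them, whereas $O(D\log D)$ suffice with randomization. When devices may be arbitrarily heterogeneous, the bound also covers local top-$k$ sparsification and device-guided patterns without random entries.**

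***Index Terms*—Federated learning, over-the-air computation, sparsification, local gradient accumulation, coordinate descent, oracle complexity.**

## I. Introduction

Analog federated learning (FL) lets a wireless channel add the devices' gradients. When the model has more parameters than a round has channel uses, the gradients must be compressed first. Ahn, Bennis and Kang [1] observed that individually sparsified gradients generally have a dense sum. They proposed *pattern shared sparsification* (PSS), in which every device transmits the same coordinates.

The remaining design question is how to choose these coordinates. In [1] the pattern is drawn at random, selected by the parameter server (PS) using its own data, or selected in part by one device. Only the random rule is analyzed. Its guarantee is carried over to the guided rules because they did better in experiments.

This raises a question about all possible designs. Can a PS that chooses patterns and models carefully, using everything it has received, guarantee what random patterns guarantee?

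We show that it cannot. In the worst case, and up to logarithmic factors, a deterministic PS can do no better than hold the model fixed until the whole gradient has arrived. Random patterns are faster by a power of the compression ratio.

### A. Related Work

Random PSS without accumulation is a form of randomized coordinate descent, whose accelerated rate is due to Nesterov [2]; see also Lee and Sidford [3]. Sun and Ye [4] proved that cyclic coordinate descent can be polynomially slower than its randomized version. Their bound concerns a particular algorithm. It does not exclude a better ordering, an adaptive rule, or a different update.

The closest separation for all algorithms that we know is that of Woodworth and Srebro [5], for finite sums. Their adversary hides each new direction in components that have not been queried, and we borrow this idea. Their argument uses a dimension larger than the number of queries. Here the number of queries must exceed the dimension, reaching nearly $D^2$, so the queries can span the whole space.

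Lower bounds for parallel nonsmooth optimization face the same obstacle. Nemirovski's chain of affine functions [6] remains hidden for about $D^{1/3}$ phases. The wall function of Bubeck et al. [7] extends this to about $D^{1/2}$ phases, even against randomized algorithms. We use such a chain, a wall made of tangent planes, and local smoothing in the spirit of Guzmán and Nemirovski [8]. Nearly quadratic bounds for restricted oracles on nonsmooth functions appear in [9], [10]. None of these results concerns coordinate smoothness, on which our separation depends.

In wireless learning, the converses in [11], [12] arise from channel and sampling noise. Those in [13] use a worst-case compressor that the algorithm does not choose. Shared top-$k$ indices are also studied in [14], under a similarity assumption on the devices.

### B. Our Contributions

- We prove a lower bound for every deterministic scheme that measures exact gradients linearly (Theorem 1). It holds for every dimension, pattern size and condition number $\kappa>1$. For $\kappa\ge2$, known full-gradient methods match it up to logarithmic factors.
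- We deduce a polynomial separation between deterministic and random patterns (Corollary 1). To our knowledge, this is the first such separation that applies to all deterministic partial-derivative methods. Corollary 2 extends the lower bound to magnitude-based selection at heterogeneous devices.
- The main technical step is a convex function whose chain remains hidden from a deterministic scheme for up to order $D/\log D$ phases, each with order $D$ queries. The terms that hide it add little curvature along any coordinate.

## II. Problem Definition

### A. System Set-Up

There are $M$ devices with local losses $F_m:\mathbb R^D\to\mathbb R$. The PS seeks the minimizer $\theta^*$ of
$$F=\frac1M\sum_{m=1}^M F_m .$$
The initial model is $0$, and devices compute exact gradients. A scheme *halves the error* if its output satisfies
$$\|\hat\theta-\theta^*\|\le\tfrac12\|\theta^*\|. \tag{1}$$
Norms without a subscript are Euclidean, and logarithms are natural.

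### B. Communication Model

A round consists of $k$ real channel uses, where $1\le k\le D$. In the notation of [1], $k=2I$. The compression ratio is $n=D/k$. We take the downlink to be free and the uplink, after channel inversion, to be noiseless. One channel use then delivers a linear measurement of the average gradient.

For the lower bound we give the PS more than this.

**Definition 1.** In channel use $i$ of a *linear scheme*, the PS chooses $\theta_i,v_i\in\mathbb R^D$ and receives
$$F(\theta_i)\qquad\text{and}\qquad \langle v_i,\nabla F(\theta_l)\rangle\quad\text{for all } l\le i. \tag{2}$$
The scheme is *deterministic* if these choices and its output are measurable functions of the earlier replies.

The PS has unlimited memory and computation. It may hold any fixed side information, and it may change the model after every channel use.

## III. Analog Federated Learning

The schemes of [1] use local gradient accumulation. Each device adds its current gradient to a stored vector, transmits some entries of the result, and resets those entries to zero.

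### A. Compression with Local Top-k Sparsification

Each device selects the $k$ accumulated entries of largest magnitude, as in [15]. We idealize this scheme by giving the PS the selected indices and the exact average of the sparse vectors.

### B. Pattern Shared Sparsification

*1) PSS with random selection:* The pattern is a uniformly random $k$-subset of the coordinates, drawn afresh in each round.

*2) PS-guided PSS:* The pattern consists of the $k$ largest entries, in magnitude, of the gradient of a fixed loss held by the PS. An accumulated entry is a sum of the numbers in (2), with $v_i$ a standard basis vector. This is therefore a deterministic linear scheme. So are cyclic selection and selection by the ages or previously received values of the coordinates.

*3) Device-guided PSS:* One device selects the pattern from its accumulated gradient. In [1], the PS completes that pattern with random coordinates. We call the scheme *purely device-guided* if the device selects all $k$ coordinates by magnitude.

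## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** The loss $F$ is differentiable and $\mu$-strongly convex.

**Assumption 2.** For all $\theta$ and all $d$ with at most $k$ nonzero entries,
$$F(\theta+d)\le F(\theta)+\langle\nabla F(\theta),d\rangle+\frac{\kappa\mu}{2}\|d\|^2. \tag{3}$$

Let $\mathcal F$ be the class of losses satisfying both assumptions. For $k=1$, (3) is the usual coordinate smoothness condition.

Every $F\in\mathcal F$ is $L$-smooth with $L=\lceil n\rceil\kappa\mu$. To see this, split $d$ into $\lceil n\rceil$ disjointly supported $k$-sparse vectors $d_j$. Then apply convexity and (3) to the points $\theta+\lceil n\rceil d_j$, whose average is $\theta+d$.

We need a smooth maximum that ignores small arguments exactly.

**Lemma 1.** *Let $\gamma>0$, let $b\ge3$ be an integer, and let $m\le e^b$. For $z\in\mathbb R^m$, define $\sigma=\sigma(z)$ by*
$$\sum_{t=1}^m\Big(1+\frac{z_t-\sigma}{\gamma}\Big)_+^{b}=1. \tag{4}$$

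*(a) The function $\sigma$ is convex and $C^2$, and its gradient is a probability vector. Moreover, $\sigma(z+s\mathbf 1)=\sigma(z)+s$ and $\max_tz_t\le\sigma(z)\le\max_tz_t+\gamma$.*

*(b) Appending arguments cannot decrease $\sigma$. If the appended arguments are at most $\max_tz_t-\gamma$, the value and the existing partial derivatives are unchanged, and the new partial derivatives are zero.*

*(c) For all $d$, we have $d^{\mathsf T}\nabla^2\sigma(z)\,d\le30b\|d\|_\infty^2/\gamma$.*

*Proof:* The left side of (4) is continuous in $\sigma$ and strictly decreasing while positive. It is at least $1$ at $\max_t z_t$ and vanishes at $\max_t z_t+\gamma$. This gives existence, uniqueness and the two bounds. The implicit function theorem gives $C^2$ regularity.

Put $u_t=(1+(z_t-\sigma)/\gamma)_+\in[0,1]$. Differentiating (4) along $d$ gives
$$\sigma'=\frac{\sum_t u_t^{b-1}d_t}{\sum_t u_t^{b-1}},\qquad 
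\sigma''=\frac{b-1}{\gamma}\cdot\frac{\sum_t u_t^{b-2}(d_t-\sigma')^2}{\sum_t u_t^{b-1}}\ge0.$$
These formulas and (4) prove (a) and (b). For (c), use $|d_t-\sigma'|\le2\|d\|_\infty$ and $\sum_t u_t^{b-1}\ge1$, together with Hölder's inequality $\sum_t u_t^{b-2}\le m^{2/b}\le e^2$. ■

### B. Convergence Result

**Theorem 1.** *Let $D\ge2$, $1\le k\le D$, $\mu>0$ and $\kappa>1$. Consider any deterministic linear scheme that makes at most*
$$10^{-7}\,\frac{D}{\log D}\,\min\big\{\sqrt{n(\kappa-1)},\,D\big\} \tag{5}$$
*channel uses. There is a loss $F\in\mathcal F$ for which its output satisfies*
$$\|\hat\theta-\theta^*\|\ge\tfrac34\|\theta^*\|>0 .$$

*Proof:* See Appendix A. ■

The next theorem restates known upper bounds in our setting.

**Theorem 2.** *For all $F\in\mathcal F$:*

*(a) A deterministic scheme that uploads full gradients and loss values halves the error in*
$$O\big(n\min\{\sqrt{n\kappa},\,D\log(2n\kappa)\}\big)$$
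*rounds.*

*(b) PSS with random selection, with an accelerated update and no accumulation, achieves after $R$ rounds*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le3n\kappa\Big(1-\frac1{n\sqrt\kappa}\Big)^{R}\|\theta^*\|^2. \tag{7}$$

*Proof:* See Appendix B. ■

Let $R_{\rm det}$ be the least number of rounds in which a deterministic linear scheme achieves (1) throughout $\mathcal F$. Define $R_{\rm rnd}$ in the same way for randomized schemes, with (1) required in root mean square.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $D\ge2$ and $2\le\kappa\le Dk$,*
$$\frac{c\,n^{3/2}\sqrt\kappa}{\log D}\le R_{\rm det}\le C\,n^{3/2}\sqrt\kappa,
\qquad
\frac{R_{\rm det}}{R_{\rm rnd}}\ge\frac{c\sqrt n}{\log^2D}.$$

*Proof:* In this range $\sqrt{n\kappa}\le D$. Divide (5) by $k$ and apply Theorem 2(a). By Theorem 2(b), $R_{\rm rnd}\le\lceil n\sqrt\kappa\log(12n\kappa)\rceil$, and $n\kappa\le D^2$. ■

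**Corollary 2.** *Let $M\ge2$. Consider local top-$k$ sparsification or purely device-guided PSS, with accumulation and any choice of guiding devices. Let the models and output be deterministic measurable functions of the received averages and indices. If $k$ times the number of rounds is at most (5), there are local losses $F_1,\dots,F_M\in\mathcal F$ for which the conclusion of Theorem 1 holds.*

*Proof:* Choose $\beta\in\mathbb R^D$ with positive entries whose pairwise ratios are irrational. Run top-$k$ selection with accumulation on the constant gradient $\beta$. Accumulated entries are positive integer multiples of the $\beta_j$, so there are no ties. This defines a fixed sequence of patterns.

With these patterns imposed, the protocol is a deterministic linear scheme. Let $F$ be the loss supplied by Theorem 1. Choose nonzero numbers $\lambda_m$ with sum zero, and put
$$F_m(\theta)=F(\theta)+s\lambda_m\langle\beta,\theta\rangle .$$
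These losses belong to $\mathcal F$ and have average $F$.

The run with imposed patterns involves finitely many gradients of $F$, and they do not depend on $s$. For sufficiently large $s$, induction over the rounds shows that every device selects exactly the imposed patterns. The linear terms cancel in the averages, so the actual run is the same. ■

**Remark 1.** *In Theorem 1 the PS may be told the proxy loss $F_0=\frac\mu2\|\theta\|^2$. At $\kappa=1.01$, this proxy matches the curvature of $F$ on every pattern to within one percent. Even so, $\Omega(n^{3/2}/\log D)$ rounds are necessary. The theorem also applies to any pseudorandom pattern sequence or measurement matrix, if the loss may depend on the seed.*

**Remark 2.** *For $k=D$, Assumption 2 is ordinary smoothness. Theorem 1 then shows that deterministic methods using function values and directional derivatives need $\Omega(D\min\{\sqrt{\kappa-1},D\}/\log D)$ queries.*

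**Remark 3.** *Fresh minibatches, channel noise and the random completion in the device-guided scheme of [1] are sources of randomness. Our lower bounds do not cover them. Corollary 2 uses unbounded heterogeneity, and some heterogeneity is necessary. If a guide knows $\nabla F$, a step of size $1/(\kappa\mu)$ on its $k$ largest entries contracts the optimality gap by $1-1/(n\kappa)$. Finally, the constant in (5) is small, so the separation is an asymptotic statement.*

## V. Conclusion

For exact gradients and a noiseless uplink, we determined the worst-case cost of halving the error by deterministic linear compression, up to logarithmic factors, for every $\kappa\ge2$. It equals the cost of uploading full gradients. For $\kappa\le Dk$, random patterns improve on it by at least the square root of the compression ratio, again up to logarithmic factors. A server-guided design must therefore retain some randomness to have the worst-case guarantee of random PSS.

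We have not proved that the random rate is optimal, nor determined the sharp dependence on a very small target error.

## Appendix A
## Proof of Theorem 1

Set
$$T=\Big\lfloor\frac{\min\{\sqrt{n(\kappa-1)},D\}}{10^5\log D}\Big\rfloor .$$

If $T=0$, the scheme makes fewer than $D/2$ channel uses. Run it on $\frac\mu2\|\theta\|^2$, and choose a unit vector $p$ orthogonal to all its $\theta_i$ and $v_i$. The losses $\frac\mu2\|\theta\|^2\mp\mu\langle p,\theta\rangle$ give the same replies and have minimizers $\pm p$. The output is at distance at least $1$ from one of them.

Now suppose $T\ge1$, so that $D\ge10^5$. Put $B=\lfloor D/8\rfloor$. The quantity (5) is at most $TB$. By adding dummy queries, we may assume that there are exactly $T$ phases of $B$ channel uses. Let $\mathcal I_t$ be the set of channel uses in phase $t$.

Multiplying all losses by a known constant, we may normalize $\mu$. Set
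$$\mu=\frac1{20\sqrt T},\quad \gamma=\frac{\mu}{1200T},\quad \nu^2=\frac{20\log D}{D},\quad \Lambda=\frac{\nu^2}{\gamma},\quad b=\lceil\log D\rceil .$$
Then $\Lambda/\mu=480000\,T^2\nu^2$. The definition of $T$ and $b\le2\log D$ give
$$2\Lambda\nu^2\le\mu,\qquad 121\,bk\Lambda\le(\kappa-1)\mu. \tag{A.1}$$

We construct $F=f+\frac\mu2\|\cdot\|^2$. The quadratic is known, so it suffices to give the replies (2) for $f$. Write $x_i=\theta_i$.

Each phase will have a hidden direction $q_t$, orthogonal to everything queried during that phase. It cannot be orthogonal to all earlier queries. Two further terms, $c_t$ and $W_t$, compensate for its small correlations with them.

**The adversary.** At the start of phase $t$, orthonormal vectors $q_1,\dots,q_{t-1}$ and functions $\phi_1,\dots,\phi_{t-1}$ on $\mathbb R^D\times\mathbb R^D$ have been defined. Let $P_t$ be the orthogonal projection onto $\{q_1,\dots,q_{t-1}\}^\perp$, and define
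$$\psi_t(y)=\Lambda\|P_ty\|^2,$$
$$\Phi_t(x,y)=\sigma\big(\phi_1(x,y),\dots,\phi_{t-1}(x,y),\ \psi_t(y)-3t\gamma\big)+\Lambda\|x-y\|^2 .$$
For a query $i\in\mathcal I_t$, compute
$$y_i=\arg\min_y\Phi_t(x_i,y),\qquad h_i=x_i-y_i,\qquad w_i=P_ty_i,\qquad \tilde g_i=\nabla_x\Phi_t(x_i,y_i).$$
Let $\pi_i$ be the partial derivative of $\sigma$ in its last argument at this point.

The adversary reports $\Phi_t(x_i,y_i)$ as the value. For $l\le i$ in the current phase, it reports the measurement $\langle v_i,\tilde g_l\rangle$. For $l\in\mathcal I_s$ with $s<t$, it reports $\langle v_i,\tilde g_l+\pi_lq_s\rangle$. None of these replies requires $q_t$.

At the end of the phase, let
$$E_t=\operatorname{span}\big(q_1,\dots,q_{t-1};\ x_i,y_i,v_i:\ i\in\mathcal I_t\big).$$
Its dimension is at most $T+3B\le D/2$. Let $\Pi_t$ be the orthogonal projection onto $E_t^\perp$, and draw $q_t$ uniformly from the unit sphere of $E_t^\perp$. Define $a_t=q_t$ and
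$$c_t(h)=\sqrt{\gamma^2+\nu^2\|\Pi_th\|^2}-\gamma, \tag{A.2}$$
$$W_t(y)=\max_{i\in\mathcal I_t}\Lambda\big(2\langle w_i,y\rangle-\|w_i\|^2\big), \tag{A.3}$$
$$\phi_t(x,y)=\langle a_t,x\rangle-c_t(x-y)+W_t(y)-3t\gamma. \tag{A.4}$$

After phase $T$, put $E_{T+1}=\operatorname{span}(q_1,\dots,q_T)$, so that $\Pi_{T+1}=P_{T+1}$, and draw $q_{T+1}$ in the same way. For either choice $p\in\{q_{T+1},-q_{T+1}\}$, define $\phi_{T+1}$ by (A.2) and (A.4), with
$$a_{T+1}=-\mu p,\qquad W_{T+1}=0 .$$
The two candidate functions are
$$f(x)=\min_y\Phi(x,y),\qquad \Phi(x,y)=\sigma\big(\phi_1(x,y),\dots,\phi_{T+1}(x,y)\big)+\Lambda\|x-y\|^2. \tag{A.5}$$

Direct calculation gives
$$0\preceq\nabla^2c_t\preceq\Lambda I,\qquad \|\nabla c_t\|\le\nu,\qquad 
\nu\|\Pi_th\|-\gamma\le c_t(h)\le\tfrac\Lambda2\|h\|^2. \tag{A.6}$$
Both $c_t$ and $\nabla c_t$ vanish on $E_t$.

In particular, $\phi_t+\frac\Lambda2\|x-y\|^2$ is jointly convex. By Lemma 1(a), the term $\frac\Lambda2\|x-y\|^2$ can be moved inside every argument of $\sigma$. It follows that $\Phi_t$ and $\Phi$ are jointly convex and strongly convex in $y$. All the minimizers above therefore exist and are unique.

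For each choice of $p$, define the test point
$$z=p-\frac1{10\sqrt T}\sum_{t=1}^Tq_t,\qquad \|z\|^2=1.01 .$$

**Lemma A.1.** *With positive probability, the following hold for both choices of $p$:*

*(i) $\|q_t\|_\infty\le\nu$ for all $t\le T+1$.*

*(ii) $|\langle q_t,u\rangle|\le\nu\|\Pi_tu\|$ whenever $u\in\{y_l,h_l\}$, $l\in\mathcal I_s$ and $s<t\le T+1$.*

*(iii) $|\langle w_i,z\rangle|\le\nu\|w_i\|\|z\|$ for all $i$.*

*Proof:* A uniform unit vector $q$ in $\mathbb R^m$ satisfies $\mathbb E e^{\langle q,u\rangle}\le e^{\|u\|^2/(2m)}$. Hence, for $u$ determined before $q_t$ is drawn,
$$\mathbb E\big[e^{\langle q_t,u\rangle}\mid\text{past}\big]\le e^{\|\Pi_tu\|^2/D}. \tag{A.7}$$
By Chernoff's bound, each coordinate inequality in (i) and each inequality in (ii) fails with probability at most $2e^{-\nu^2D/4}=2D^{-5}$.

If $i\in\mathcal I_t$, then $w_i\in E_t$ and $w_i$ is orthogonal to $q_1,\dots,q_t$. Thus $\langle w_i,z\rangle$ is a linear combination of the numbers $\langle w_i,q_s\rangle$ with $s>t$. Its coefficients are fixed, with squared sum at most $\|z\|^2$. Iterating (A.7) gives the same failure bound for (iii).

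There are at most $2D^3$ inequalities in total, and $4D^{-2}<1$. ■

Fix an outcome with these properties.

**Lemma A.2.** *For both choices of $p$, the function $f$ is convex and differentiable, and $F\in\mathcal F$. If $y$ minimizes $\Phi(x,\cdot)$, then $\nabla f(x)=\nabla_x\Phi(x,y)$.*

*Proof:* Partial minimization preserves joint convexity, so $f$ is convex.

For fixed $y$, the function $\Phi(\cdot,y)$ is $C^2$. By Lemma A.1(i) and (A.6),
$$|\langle\nabla_x\phi_t,d\rangle|\le\nu\|d\|_1+\nu\|d\|\le2\nu\|d\|_1 .$$
Each $\phi_t$ is concave in $x$, and the partial derivatives of $\sigma$ are nonnegative. Lemma 1(c) therefore yields
$$d^{\mathsf T}\nabla_x^2\Phi\,d\le\frac{30b}{\gamma}\,4\nu^2\|d\|_1^2+2\Lambda\|d\|^2\le121\,b\Lambda\|d\|_1^2 .$$
Keeping the minimizer $y$ for $x$ fixed, we obtain
$$f(x+d)\le\Phi(x+d,y)\le f(x)+\langle\nabla_x\Phi(x,y),d\rangle+\tfrac{121}2b\Lambda\|d\|_1^2. \tag{A.8}$$
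A convex function with this upper bound has $\nabla_x\Phi(x,y)$ as its only subgradient at $x$, so it is differentiable there.

For $k$-sparse $d$ we have $\|d\|_1^2\le k\|d\|^2$. Now (A.1) and (A.8) give (3) for $F$. ■

**Lemma A.3.** *For both choices of $p$, every reply of the adversary is the correct reply for $f$.*

*Proof:* Fix $l\in\mathcal I_s$. Since $x_l,h_l\in E_s$, we have $\langle q_s,x_l\rangle=0$ and $c_s(h_l)=0$. The affine functions in (A.3) are tangent planes of $\psi_s$, one of them at $y_l$. Hence
$$\phi_s(x_l,y_l)=\psi_s(y_l)-3s\gamma. \tag{A.9}$$

*Step 1: later terms are inactive at $(x_l,y_l)$.* Let $t>s$ and $r=\|\Pi_ty_l\|$. For $t\le T$,
$$W_t(y_l)=\psi_t(y_l)-\Lambda\min_{i\in\mathcal I_t}\|P_ty_l-w_i\|^2 .$$
Both $w_i$ and $y_l-P_ty_l$ belong to $E_t$. Each distance in this minimum is therefore at least $r$. Since $\psi_t\le\psi_s$,
$$W_t(y_l)\le\psi_s(y_l)-\Lambda r^2. \tag{A.10}$$
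This also holds for $t=T+1$, because then $W_t=0$ and $\Lambda r^2=\psi_t(y_l)$.

In all cases $a_t$ is a multiple of $q_t$ of norm at most one. Using $x_l=y_l+h_l$, Lemma A.1(ii) and (A.6), we get
$$\langle a_t,x_l\rangle-c_t(h_l)\le\nu r+\gamma. \tag{A.11}$$
Also $\nu r-\Lambda r^2\le\nu^2/(4\Lambda)=\gamma/4$. Combining (A.9)–(A.11),
$$\phi_t(x_l,y_l)\le\phi_s(x_l,y_l)+\tfrac54\gamma-3(t-s)\gamma<\phi_s(x_l,y_l)-\gamma .$$
By Lemma 1(b), these terms affect neither the value nor the partial derivatives of $\sigma$. As $\nabla c_s(h_l)=0$, it follows that
$$\Phi(x_l,y_l)=\Phi_s(x_l,y_l),\qquad \nabla_x\Phi(x_l,y_l)=\tilde g_l+\pi_lq_s. \tag{A.12}$$

*Step 2: $y_l$ minimizes $\Phi(x_l,\cdot)$.* Define
$$\hat\phi(y)=-c_s(x_l-y)+\Lambda\big(2\langle w_l,y\rangle-\|w_l\|^2\big)-3s\gamma,$$
$$\hat\Phi(y)=\sigma\big(\phi_1(x_l,y),\dots,\phi_{s-1}(x_l,y),\hat\phi(y)\big)+\Lambda\|x_l-y\|^2 .$$
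The function $\hat\Phi$ is convex, by the argument following (A.6). Since $\hat\phi\le\phi_s(x_l,\cdot)$, Lemma 1 gives $\hat\Phi\le\Phi(x_l,\cdot)$.

The smooth functions $\hat\phi$ and $\psi_s-3s\gamma$ have the same value and gradient at $y_l$. The function $\sigma$ is $1$-Lipschitz in each argument. Thus
$$\hat\Phi(y)=\Phi_s(x_l,y)+o(\|y-y_l\|)\ge\hat\Phi(y_l)+o(\|y-y_l\|),$$
where the inequality uses the definition of $y_l$. All directional derivatives of the convex function $\hat\Phi$ at $y_l$ are therefore nonnegative, so $y_l$ minimizes it. With (A.12), for every $y$,
$$\Phi(x_l,y)\ge\hat\Phi(y)\ge\hat\Phi(y_l)=\Phi(x_l,y_l).$$

*Step 3: the replies agree.* By Lemma A.2 and (A.12),
$$f(x_l)=\Phi_s(x_l,y_l),\qquad \nabla f(x_l)=\tilde g_l+\pi_lq_s .$$
Measurements of this gradient in later phases were reported exactly. Measurements within phase $s$ are also correct, since $v_i\perp q_s$ for $i\in\mathcal I_s$. ■

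**Lemma A.4.** *For both choices of $p$, the minimizer of $F$ satisfies $\|\theta^*-p\|\le1/7$.*

*Proof:* By Lemma A.1(iii) and (A.1), for $t\le T$,
$$W_t(z)\le\Lambda\max_{\rho\ge0}\big(2\nu\|z\|\rho-\rho^2\big)=\Lambda\nu^2\|z\|^2\le\mu .$$
We have $\langle a_t,z\rangle=-2\mu$ for $t\le T$, and $\langle a_{T+1},z\rangle=-\mu$. Since $c_t(0)=0$, every $\phi_t(z,z)$ is at most $-\mu-3\gamma$. Consequently $f(z)\le\Phi(z,z)\le-\mu$, and
$$F(z)\le-\frac\mu2+\frac\mu{200}. \tag{A.13}$$

For a lower bound, use $\sigma\ge\phi_{T+1}$ and $c_{T+1}(h)\le\Lambda\|h\|^2$. These give $f(x)\ge-\mu\langle p,x\rangle-3(T+1)\gamma$. Since $3(T+1)\gamma\le\mu/200$,
$$F(x)\ge\frac\mu2\|x-p\|^2-\frac\mu2-\frac\mu{200}. \tag{A.14}$$
Applying (A.14) at $\theta^*$ and comparing with (A.13) gives $\|\theta^*-p\|^2\le1/50$. ■

By Lemmas A.2 and A.3, the two losses belong to $\mathcal F$ and lead the scheme to the same output. By Lemma A.4, their minimizers are at distance at least $12/7$ from each other, and each has norm between $6/7$ and $8/7$. For one of the two losses,
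$$\|\hat\theta-\theta^*\|\ge\frac67\ge\frac34\|\theta^*\|>0 .$$
This proves Theorem 1. ■

## Appendix B
## Proof of Theorem 2

*(a)* A full gradient and a loss value can be uploaded in $O(n)$ rounds. Write $F^*=F(\theta^*)$ and recall that $L=\lceil n\rceil\kappa\mu$. By strong convexity, a gap $F(\hat\theta)-F^*\le\mu\|\theta^*\|^2/8$ implies (1).

Accelerated gradient descent attains gap $O(L\|\theta^*\|^2/t^2)$ after $t$ gradients [16, Sec. 3.7]. Thus $O(\sqrt{n\kappa})$ gradients suffice.

Alternatively, $\theta^*$ lies in the ball about $0$ of radius
$$\rho=\|\nabla F(0)\|/\mu\le(L/\mu)\|\theta^*\|,$$
on which $0\le F-F^*\le2L\rho^2$. The center-of-gravity method attains gap at most $4L\rho^2(1-1/e)^{t/D}$ after $t$ gradients and values [16, Thm. 2.1]. Thus $O(D\log(2n\kappa))$ of them also suffice.

*(b)* We include the standard argument, following [2], [3]. Put $\alpha=1/(n\sqrt\kappa)$ and start from $y=z=0$. In each round, broadcast
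$$\theta=\frac{y+\alpha z}{1+\alpha}.$$
Let $g=\nabla F(\theta)$, and receive its restriction $g_S$ to a uniformly random $k$-subset $S$. With $w=(1-\alpha)z+\alpha\theta$, update
$$y^+=\theta-\frac{g_S}{\kappa\mu},\qquad z^+=w-\frac{\alpha n}{\mu}g_S .$$
We have $\mathbb Eg_S=g/n$ and $\mathbb E\|g_S\|^2=\|g\|^2/n$. Together with (3), this gives
$$\mathbb EF(y^+)\le F(\theta)-\frac{\|g\|^2}{2n\kappa\mu},$$
$$\frac\mu2\mathbb E\|z^+-\theta^*\|^2=\frac\mu2\|w-\theta^*\|^2-\alpha\langle g,w-\theta^*\rangle+\frac{\|g\|^2}{2n\kappa\mu}.$$
Since $\alpha(z-\theta)=\theta-y$, strong convexity yields
$$\begin{aligned}
-\alpha\langle g,w-\theta^*\rangle&=\alpha\langle g,\theta^*-\theta\rangle+(1-\alpha)\langle g,y-\theta\rangle\\
&\le\alpha F^*+(1-\alpha)F(y)-F(\theta)-\frac{\alpha\mu}2\|\theta-\theta^*\|^2 .
\end{aligned}$$
Also $\|w-\theta^*\|^2\le(1-\alpha)\|z-\theta^*\|^2+\alpha\|\theta-\theta^*\|^2$. Adding these relations shows that
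$$V=F(y)-F^*+\frac\mu2\|z-\theta^*\|^2$$
satisfies $\mathbb EV^+\le(1-\alpha)V$. Initially,
$$V\le\tfrac12(L+\mu)\|\theta^*\|^2\le\tfrac32n\kappa\mu\|\theta^*\|^2 .$$
Taking $\hat\theta=z$ after $R$ rounds proves the claim. ■

## References

[1] J.-H. Ahn, M. Bennis, and J. Kang, "Model compression via pattern shared sparsification in analog federated learning under communication constraints," *IEEE Trans. Green Commun. Netw.*, 2022, doi:10.1109/TGCN.2022.3186538.

[2] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[3] Y. T. Lee and A. Sidford, "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems," in *Proc. FOCS*, 2013.

[4] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, 2021.

[5] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

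[6] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[7] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

[8] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[9] A. Basu, P. Kerger, and M. Molinaro, "Tight lower bounds for binary first-order oracles for convex optimization," preprint, 2025.

[10] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization," preprint, 2026.

[11] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[12] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[13] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

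[14] C.-Y. Chen et al., "ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training," in *Proc. NeurIPS*, 2020.

[15] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, 2020.

[16] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, 2015.
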